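# The Error Floor of Byzantine-Tolerant Learning from Proposals and Holdout Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

HoldOut SGD trains a model with two kinds of untrusted workers. Proposers report gradients on mini-batches of size $B$, and voters rank candidate models on holdout sets of size $m$. Its stated error floor is $O(G^2/(\alpha\sqrt m))$. We determine the best floor that any server can obtain from such workers.

In our model, every query goes to a fresh worker with i.i.d. data, who is Byzantine with probability $f\le f_0<1/2$. The server may request smaller mini-batches, but the holdout size is fixed. The losses are convex and smooth, their mean is $\alpha$-strongly convex, and the gradient noise is at most $G$. In the worst case over the smoothness constant, the minimax excess loss is
$$\Theta\left(\frac{G^2}{\alpha}\left(\frac{f^2}{B+m}+\min\left\{\frac1{m^2},\frac{f^2}{B^2}\right\}\right)\right),$$
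with constants depending only on $f_0$. The lower bound uses two ill-conditioned problems with different minimizers whose voters produce exactly the same distribution of rankings. The upper bound is a polynomial-time protocol that calibrates the voting committee against a synthetic committee assembled from proposals. Mini-batches of size $\sqrt m$ suffice to make rankings as informative as the voters' raw data, and for small $f$ this size is necessary.

## 1 Introduction

In federated learning, a server trains a model on data held by workers, some of whom may lie. HoldOut SGD, due to Azulay et al. [1], addresses this by dividing the work. Some workers propose gradients, and others vote on the resulting models using their own data. The convergence bound stated in [1] contains a term $G^2/(\alpha\sqrt m)$ that does not decrease with the number of epochs. We ask how small this *error floor* can be if we keep these two kinds of workers and allow the server to do anything.

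Each kind of worker has a weakness. A proposal is a numerical report, but it rests on only $B$ samples. A vote may rest on many more samples, but it does not say how much the voter prefers one model to another.

In the model of Section 2.1 and under the assumptions of Section 4.1, we prove that the minimax floor is $\Theta(G^2\varepsilon^2/\alpha)$, where
$$\varepsilon=\varepsilon(f,B,m)=\frac{f}{\sqrt{B+m}}+\min\left\{\frac1m,\frac fB\right\}.\tag{1}$$
This holds for all $B,m\ge1$ and $0<f\le f_0$, with no logarithmic or dimension factors. Like the floor in [1], it is uniform in the smoothness constant. The table gives the floors in units of $G^2/\alpha$.

| Information used | Error floor | At $f=1/m$, $B=\sqrt m$ |
|---|---|---|
| HoldOut SGD, as stated in [1] | $O(1/\sqrt m)$ | $m^{-1/2}$ |
| Votes only | $\Theta(f^2/m+1/m^2)$ | $m^{-2}$ |
| Proposals only | $\Theta(f^2/B)$ | $m^{-5/2}$ |
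| Proposals and votes | $\Theta(\varepsilon^2)$ | $m^{-3}$ |

For constant $f$ and $B\le m$, the bound of [1] can therefore be improved from $1/\sqrt m$ to $1/m$, and no further. For small $f$, the two kinds of workers together can be polynomially better than either kind alone.

The first term of (1) would remain even if the workers handed over their data. The second is the price of voting. It is negligible exactly when $B\gtrsim\sqrt m$ or $f\gtrsim1/\sqrt m$. The main contributions are the lower bound for this term and the calibration method that matches it.

**Paper Organization:** Section 2 describes the model and earlier work. Section 3 presents the protocol, and Section 4 proves the upper bound (Theorem 1). Section 5 proves the lower bound (Theorem 2). Section 6 discusses what remains open.

## 2 Background

### 2.1 Learning from Proposals and Votes

Let $L(X;w)$ be the loss of a model $w\in\mathbb R^d$ on a random sample $X$. Write $L(w)=\mathbb E L(X;w)$, and let $w^*$ be its minimizer. The server adaptively issues finitely many queries of two types.

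- **Proposal.** The server sends a point $w$ and a size $b\le B$. An honest worker returns the sum of $\nabla L(X;w)$ over $b$ independent samples.
- **Vote.** The server sends a finite list of models. An honest worker ranks them by their average loss on $m$ independent samples, breaking ties by list order.

Our $m$ is the parameter $m_c$ of [1]. The approval ballots used there are functions of the ranking.

Every query goes to a fresh worker, as when a very large population is sampled. Each worker is independently Byzantine with probability $f$, where $0<f\le f_0$ and $f_0<1/2$ is fixed. Byzantine workers collude and answer arbitrarily. They know the instance and everything drawn so far, including the data behind the current group of queries, but not future randomness. For the analysis we assign data to every worker, and call the answer it would give if honest its *clean* answer.

The server knows $f,B,m$, an initial point $w_1$, and the constants $\alpha,\beta,G$ of Section 4.1. It outputs a model $\hat w$. The *error floor* is
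$$\sup_{d,\beta}\ \inf_{\text{protocols}}\ \sup_{\text{instances, adversaries}}\ \mathbb E[L(\hat w)]-L(w^*).$$

### 2.2 Existing Guarantees

The closest quantitative results are those of Yin et al. [2], for workers who hold fixed datasets of size $m$ and report gradients. They prove a lower bound of order $f/\sqrt m$ on the parameter error. With many workers, their coordinate-wise median attains $f/\sqrt m+1/m$ under a skewness assumption. Their trimmed mean removes the $1/m$ term at the cost of dimension and logarithmic factors. See [3] for later improvements in the dimension dependence.

The first term of our lower bound is the standard argument of [2, 4, 5], and we claim no novelty for it. Our analysis of a plain majority uses the Berry–Esseen method of Minsker [6] and Yin et al. [2]. In those works, $1/m$ is the bias of a particular estimator. We show that it is unavoidable for every protocol that uses only rankings, and we determine how much of it corrupted gradients can remove.

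Zeno [7] scores updates on trusted validation data, and signSGD [8] takes majority votes on gradient signs. Saha et al. [9] analyze descent along random directions from comparisons, which we use as our outer loop.

Saha et al. [9] and Chen et al. [10, Proposition 2.4] also observe that comparisons on a *single* sample need not identify the minimizer or the gradient direction. Their arguments rescale individual losses. This does not extend to holdout sets, because rescaling changes the rankings of sums.

Combining ordinal and cardinal information has been studied in social choice [11]. Correcting a statistic by simulating it is the idea behind indirect inference [12].

## 3 Calibrated HoldOut

### 3.1 The Algorithm

Replacing $L(X;w)$ by $(\alpha/G^2)L(X;Gw/\alpha)$, we may assume $G=\alpha=1$ and $\beta\ge1$. We describe the protocol for $B\le m$. The proof of Theorem 1 reduces the other case to this one.

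Let $C_1$ be a large constant and $q_0\le1/100$ a small one. Set
$$b=\min\{B,\lfloor\sqrt m\rfloor\},\qquad q=\frac{mf}{b},\qquad N=\left\lceil \frac{C_1m^2}{f^2}\right\rceil,$$
$$\eta=\frac{\varepsilon}{\beta N},\qquad h=\frac{\eta f}{N},\qquad T=\left\lceil\frac1{\eta\varepsilon^3}\right\rceil .$$

**Algorithm 1.** For $t=1,\dots,T$:

1. Request $N$ proposals of size $b$ at $w_t$. Let $\Pi$ be the orthogonal projection onto their span.
2. Draw $z\sim\mathcal N(0,\Pi)$ and set $w'=w_t+\eta z$.
3. If $q\le q_0$, collect the proposals at $w'$ described in Section 3.2.
4. Draw $u\sim\mathcal N(0,\Pi)$ and send the list $(w'+hu,\ w')$ to $N$ voters. Let $\hat v$ be the fraction who rank $w'$ first.
5. If $q>q_0$, set $\xi=\operatorname{sign}(\hat v-\frac12)$. Otherwise set $\xi=\operatorname{sign}(\hat a)$, with $\hat a$ given by (2). Here $\operatorname{sign}(0)=1$.
6. Set $w_{t+1}=w_t-\eta\xi u$.

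Output the average of $w_1,\dots,w_T$.

### 3.2 The Synthetic Committee

Write $m=kb+r$ with $0\le r<b$. All proposals in this subsection are requested at $w'$ and projected by $\Pi$. A *block* is a proposal of size $b$. Put $\delta=\max\{f,m^{-3}/100\}$.

The server first requests $N$ blocks. Let $\hat\tau$ be the maximum of $1$ and the $\lceil4\delta N\rceil$-th largest of their norms. The server then produces vectors $Y_1',\dots,Y_N'$, each from new workers, as follows.

- **If $\delta=f$:** request one block. Output it if its norm is at most $\hat\tau$, and output $0$ otherwise.
- **If $\delta>f$:** request $b$ proposals of size one and $\lceil\log_2(1/f)\rceil$ blocks. Sum those size-one proposals whose norm is at most $3\hat\tau$. If the sum has norm greater than $7\hat\tau$, output it. Otherwise output the first block of norm at most $7\hat\tau$, or $0$ if there is none.

The second rule is needed only to cover extremely small $f$. Finally, the server requests $N$ proposals of size $r$, which are taken to be zero if $r=0$.

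Once $u$ is drawn, let $R$ be the empirical distribution of the numbers $u\cdot Y_i'$. Let $R_0$ be the corresponding distribution for the size-$r$ proposals. A *synthetic voter* is the sum of $k$ independent draws from $R$ and one from $R_0$. The server simulates $N$ of them, lets $\tilde v$ be the fraction that are positive, and computes
$$\hat s^2=\frac mb\operatorname{Var}(R),\qquad \hat a=\frac mb\operatorname{mean}(R)-\sqrt{2\pi}\,\hat s\,(\tilde v-\hat v).\tag{2}$$

The real and synthetic committees have nearly the same gap between mean and median, so this gap cancels in $\tilde v-\hat v$. What remains measures the shift that Byzantine proposers have added to $\operatorname{mean}(R)$, and (2) subtracts it.

## 4 Calibrated HoldOut: Theoretical Claims

### 4.1 Assumptions

Throughout the paper we assume:

1. Each $L(X;\cdot)$ is convex and $\beta$-smooth on $\mathbb R^d$.
2. $L$ is $\alpha$-strongly convex, and $L(w_1)-L(w^*)\le G^2/\alpha$.
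3. $\|\nabla L(X;w)-\nabla L(w)\|\le G$ for all $X$ and $w$.

The Lipschitz assumption of [1] implies the third condition, up to a factor of two. We use this form because no function is both Lipschitz and strongly convex on all of $\mathbb R^d$.

### 4.2 Notations

Constants $c$, $C$ and those in $O(\cdot)$ depend only on $f_0$. Until Proposition 2, they do not depend on $C_1$ or $q_0$, provided that $C_1$ is large enough and $q_0$ is small enough.

"With high probability" (w.h.p.) means with probability at least $1-10^{-4}$. We use fewer than 100 such events per epoch. Empirical distributions are controlled by the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality: for $N$ i.i.d. real samples, the Kolmogorov distance is at least $x$ with probability at most $2e^{-2Nx^2}$.

Fix an epoch. Given $\Pi$ and $w'$, define
$$Z=\Pi\nabla L(X;w'),\qquad \mu=\mathbb EZ,\qquad A=m\|\mu\|,\qquad S^2=m\,\mathbb E\|Z-\mu\|^2 .$$
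Then $\|Z-\mu\|\le1$ and $S\le\sqrt m$. Given also $u$, let $U_n$ be a sum of $n$ independent copies of $u\cdot Z$, and put
$$a=\mathbb EU_m,\qquad s^2=\operatorname{Var}U_m,\qquad F_n(y)=\Pr(U_n+y>0),\qquad v=F_m(0).$$
We write $\Phi$ for the standard normal distribution function. The definition of $b$ gives
$$f\sqrt m\le q,\qquad f\sqrt m+\min\{1,q\}\le Cm\varepsilon.\tag{3}$$

### 4.3 The Voting Committee

**Lemma 1.** *W.h.p. over $u$, we have $cA\le|a|\le CA$ and $cS\le s\le CS$. Moreover, if $S>0$, then for all $n\ge m/2$ and all $y$,*
$$\left|F_n(y)-\Phi\left(\frac{na/m+y}{s\sqrt{n/m}}\right)\right|\le\frac Cs.\tag{4}$$

*Proof.* The first claim holds because $a\sim\mathcal N(0,A^2)$. If $S=0$, then $s=0$. Otherwise $s^2/S^2=\sum_i\lambda_ig_i^2$, where the $g_i$ are independent standard normals, $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. Markov's inequality gives $s\le CS$. For the lower bound,
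$$\Pr(s^2\le xS^2)\le e\,\mathbb Ee^{-s^2/(xS^2)}=e\prod_i(1+2\lambda_i/x)^{-1/2}\le e\sqrt{x/2}.$$

The third absolute central moment of $u\cdot Z$, averaged over $u$, is at most $2\mathbb E\|Z-\mu\|^3\le2S^2/m$. So w.h.p. it is at most $C\operatorname{Var}(u\cdot Z)$, and the Berry–Esseen theorem gives (4). ∎

Fix a constant $\lambda$ with $\frac1{2(1-f_0)}<\lambda<\frac1{2f_0}$.

**Lemma 2.** *W.h.p., $|\hat v-v|\le2f$, and $\hat v-\frac12$ has the sign of $v-\frac12$ whenever $|v-\frac12|>\lambda f$.*

*Proof.* We first compare a clean vote with the sign of a directional derivative. Condition on $\Pi$, on $u\ne0$, on the voter's holdout loss $L_c$, and on the component $z_\perp$ of $z$ orthogonal to $u$. The function $\varphi(x)=L_c(w_t+\eta z_\perp+xu)$ is convex. The point $w'$ corresponds to a Gaussian value of $x$ with standard deviation $\eta/\|u\|$.

The voter ranks $w'$ first exactly when $\varphi(x+h)>\varphi(x)$. This event differs from $\{\varphi'(x)>0\}$ only if $\varphi'(x)\le0<\varphi'(x+h)$, which confines $x$ to an interval of length $h$. A mismatch therefore has probability at most $h\,\mathbb E\|u\|/\eta\le f/\sqrt N$. If $u=0$, there is no mismatch.

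Given $\Pi,w',u$, each voter is independently honest with a positive directional derivative with probability $(1-f)v$. It is Byzantine with probability $f$. Apply Chebyshev's inequality to these two fractions and Markov's inequality to the fraction of mismatches. W.h.p.,
$$\left|\hat v-\tfrac12-(1-f)(v-\tfrac12)\right|\le(\tfrac12+c')f,$$
where $c'$ can be made arbitrarily small by increasing $C_1$. Both claims follow, since $(1-f)\lambda\ge(1-f_0)\lambda>\frac12$. ∎

**Lemma 3.** *On the events of Lemmas 1 and 2, if $A\ge C(1+f\sqrt m)$, then $\hat v-\frac12$ has the sign of $a$.*

*Proof.* It suffices to show that $v-\frac12$ has the sign of $a$ and exceeds $\lambda f$ in absolute value. Fix $x_0$ with $\frac12-x_0^{-2}>\lambda f_0$. If $|a|\ge x_0s$, this follows from Chebyshev's inequality. Otherwise (4) gives
$$\operatorname{sign}(a)\,(v-\tfrac12)\ge\frac{\Phi'(x_0)|a|-C}{s}>\lambda f,$$
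because $|a|\ge cA$ and $s\le C\sqrt m$. ∎

### 4.4 Accuracy of the Calibration

In this subsection $q\le q_0$, and hence $\delta\le1/100$. Let $Y$ be a sum of $b$ independent copies of $Z$. The next lemma is where the restriction $b\le\sqrt m$ matters most.

**Lemma 4.** *There is $\tau_0\ge1$ such that $\Pr(\|Y-b\mu\|\ge\tau_0)\le m^{-5}/100$ and $\tau_0^3\le C(1+S^2)$.*

*Proof.* We use Pinelis's form of Bennett's inequality [13, Theorem 3.4]. For independent centered vectors in a Hilbert space, with norms at most $1$ and total variance $V$, it states that
$$\Pr\left(\left\|\textstyle\sum_i Z_i\right\|\ge x\right)\le2\exp\big(x-(x+V)\ln(1+x/V)\big).$$
The right side is at most $2(eV/x)^x$, and also at most $2\exp(-x^2/(2V+2x/3))$.

Here $V=bS^2/m$, so $V\le\sqrt m$ and $S^2\ge V\sqrt m$. If $V\le m^{-1/4}$, the first bound allows $\tau_0=40$. Otherwise the second allows $\tau_0=C(\sqrt{V\ell}+\ell)$, where $\ell=\ln(2m)$. In that case
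$$\frac{\tau_0^3}{S^2}\le C\,\frac{V^{1/2}\ell^{3/2}+\ell^3/V}{\sqrt m}\le C\ell^3m^{-1/4}\le C.\qquad∎$$

Put $\tau=\tau_0+A$. Then $\|Y\|\le b\tau$ always, and $\Pr(\|Y\|>\tau)\le m^{-5}/100$.

**Lemma 5.** *W.h.p., the threshold $\hat\tau$ has the following property. Given $\hat\tau$, there are i.i.d. copies $Y_1,\dots,Y_N$ of $Y$ such that, for every $i$,*
$$\mathbb E\Big[\mathbf 1\{Y_i'\ne Y_i\}\big(\tau^3+\|Y_i\|^3+\|Y_i'\|^3\big)\Big]\le Cf\tau^3 .$$

*Proof.* W.h.p., at most $2\delta N$ of the blocks that define $\hat\tau$ are Byzantine. By DKW, the empirical distribution of their clean norms is also at distance less than $\delta$ from the true one. Counting the norms above $\hat\tau$ and above $\tau$ gives
$$\Pr(\|Y\|>\hat\tau)\le7\delta,\qquad \hat\tau\le\tau.$$

*Case $\delta=f$.* Let $Y_i$ be the clean answer. Then $\Pr(Y_i'\ne Y_i)\le8f$ and $\|Y_i'\|\le\tau$. The expectation is at most $24f\tau^3+b^3\tau^3m^{-5}/100\le25f\tau^3$.

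*Case $\delta>f$.* Since $\Pr(\|Y\|\le\hat\tau)>0$, we have $b\|\mu\|\le\hat\tau+b$. Hence $\|Z\|\le3\hat\tau$, and no clean size-one proposal is discarded.

Let $Y_i$ be the output of the same rule applied to clean answers, with an unlimited supply of blocks. The rule keeps a copy of $Y$ if its norm exceeds $7\hat\tau$. Otherwise it resamples $Y$ conditioned on having norm at most $7\hat\tau$. Thus $Y_i$ has the law of $Y$.

Let $E$ be the event that some size-one proposer is Byzantine and that the reported or the clean sum has norm above $7\hat\tau$. With exactly one Byzantine proposer the two sums differ by at most $6\hat\tau$, so on $E$ the clean sum has norm above $\hat\tau$. Since $f<\delta=m^{-3}/100$ and $b^2\le m$,
$$\Pr(E)\le bf\cdot7\delta+(bf)^2\le f/b^3.$$
Both outputs always have norm at most $7b\tau$, so $E$ contributes $O(f\tau^3)$.

Outside $E$, the outputs can differ only if both are chosen by the second stage of the rule. They then have norm at most $7\tau$. For them to differ, either a Byzantine block occurs no later than the first short clean block, or all the requested clean blocks are long. These events have total probability at most $f\sum_{j\ge0}2^{-j}+f=3f$. ∎

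**Proposition 1.** *If $q\le q_0$, then with the high-probability events above and those in the proof, $|\hat a-a|\le Cq(1+A)$.*

*Proof.* Let $P$ be the law of $U_b$, let $\hat P$ be the empirical distribution of the $u\cdot Y_i$, and put $\Delta=R-\hat P$. This signed measure has total mass zero. Write $\|\Delta\|$ for the mass of $|\Delta|$.

**Step 1: sampling errors.** The direction $u$ is drawn after the vectors $Y_i'$ are fixed. Lemma 5 and Markov's inequality therefore give, w.h.p., $\int(\tau^3+|y|^3)\,d|\Delta|\le Cf\tau^3$. Consequently
$$\int|y|^i\,d|\Delta|\le Cf\tau^i\qquad(i=0,1,2,3).\tag{5}$$

By DKW and Chebyshev's inequality, the following also hold w.h.p.:

- $\hat P$ is within Kolmogorov distance $f/m$ of $P$.
- The mean and variance of $\hat P$ are within $f$ of those of $P$. Here we use $\mathbb E(u\cdot(Y-b\mu))^4\le3b^4\le3m^2$.
- $R_0$ is within Kolmogorov distance $3f$ of the law of $U_r$.
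- $\tilde v$ is within $f$ of $(R_0*R^{*k})((0,\infty))$.

Put $D=\frac mb\int y\,d\Delta$. By (5) and $|\operatorname{mean}(\hat P)|\le C\tau$,
$$|D|\le Cq\tau,\qquad \frac mb\operatorname{mean}(R)=a+D+O(q),\qquad|\hat s^2-s^2|\le Cq\tau^2.\tag{6}$$
Also $\theta:=k\|\Delta\|\le Cq\le1$.

**Step 2: comparing the committees.** In $R_0*R^{*k}$, replace $R_0$ by the law of $U_r$. This changes the probability of $(0,\infty)$ by $O(f)$. Next expand $R^{*k}=(\hat P+\Delta)^{*k}$ binomially and replace $\hat P$ by $P$. This costs at most $\sum_j\binom kj\|\Delta\|^j\,kf/m\le ef$.

The term $j=0$ is now $v$, which is within $2f$ of $\hat v$ by Lemma 2. Hence
$$\tilde v-\hat v=\sum_{j=1}^k\binom kj\int F_{m-jb}\,d\Delta^{*j}+O(f).\tag{7}$$
In particular, $|\tilde v-\hat v|\le e^\theta-1+O(f)\le Cq$.

**Step 3: the case $S\le\tau$.** We claim that $\tau\le C(1+A)$. This is clear if $\tau_0\le A$. Otherwise $\tau\le2\tau_0$, and Lemma 4 gives $\tau_0^3\le C\tau_0^2$, so $\tau_0\le C$.

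By (6) and Lemma 1, $\hat s\le C\tau$. Thus (2) and (6) give $|\hat a-a|\le Cq\tau\le Cq(1+A)$.

**Step 4: the case $S>\tau$.** Now $m\ge S^2>1$, which implies $k\ge2$. Lemmas 1 and 4, together with $A<S$, give
$$\tau^3/s^2\le C(\tau_0^3+A^3)/S^2\le C(1+A).\tag{8}$$

The terms of (7) with $j>k/2$ sum in absolute value to at most $\frac2k\sum_jj\theta^j/j!=O(\|\Delta\|)=O(f)$.

For $j\le k/2$ we have $n=m-jb\ge m/2$. Combine (4) with $\Phi(x)=\frac12+x/\sqrt{2\pi}+O(|x|^3)$ and $|a|\le C\tau$ to obtain
$$F_n(y)=\frac12+\frac{na/m+y}{s\sqrt{2\pi n/m}}+O\left(\frac1s+\frac{\tau^3+|y|^3}{s^3}\right).$$
Since $\Delta$ has mass zero, the affine part integrates to zero against $\Delta^{*j}$ for $j\ge2$. For $j=1$, only its linear term survives.

For the remainder, use $|y_1+\dots+y_j|^3\le j^2\sum_i|y_i|^3$, then (5) and (8). Its integral is at most $Cj^3\|\Delta\|^{j-1}f(1+A)/s$. Multiplying by $\binom kj\le k^j/j!$ and summing gives $O(q(1+A)/s)$. The $O(f)$ errors are also of this order, because $fs\le Cf\sqrt m\le Cq$. Therefore
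$$\sqrt{2\pi}\,s\,(\tilde v-\hat v)=\frac{kb/m}{\sqrt{1-b/m}}\,D+O(q(1+A)).$$

The coefficient of $D$ is $1+O(b/m)$, and $|D|b/m\le Cf\tau\le Cf\sqrt m\le Cq$. So
$$\sqrt{2\pi}\,s\,(\tilde v-\hat v)=D+O(q(1+A)).$$
Both sides are $O(q\tau)$, and $|\hat s/s-1|\le Cq\tau^2/s^2$ by (6). Replacing $s$ by $\hat s$ thus adds $O(q^2\tau^3/s^2)$, which is $O(q(1+A))$ by (8). The term $D$ now cancels between (2) and (6). ∎

### 4.5 Convergence Analysis

Write $g=\nabla L(w_t)$, and let $\mathbb E_t$ denote expectation given the history before epoch $t$.

**Proposition 2.** *In every epoch, $\mathbb E_t[\xi\,u\cdot g]\ge\frac12\|g\|-C\varepsilon$.*

*Proof.* Let $C_0$ be a large constant. If $\|g\|<C_0\varepsilon$, the claim follows from $\mathbb E_t|u\cdot g|\le\|g\|$. Assume now that $\|g\|\ge C_0\varepsilon$.

W.h.p., at least $N/4$ proposers in step 1 are honest. Their average sample gradient lies in the range of $\Pi$ and has mean squared error at most $4/N$. Since $N\ge C_1/(2\varepsilon^2)$, we get $\|g-\Pi g\|\le\varepsilon$ w.h.p.

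Also w.h.p., $\|\mu-\Pi g\|\le\beta\eta\|z\|\le\varepsilon$ and $|u\cdot(\mu-\Pi g)|\le C\varepsilon$. Thus $A\ge(C_0-2)m\varepsilon$, and by Lemma 1, $u\cdot g$ has the sign of $a$.

If $q>q_0$, then (3) and Lemma 3 give $\xi=\operatorname{sign}(a)$. If $q\le q_0$, Proposition 1 gives $|\hat a-a|\le Cq+Cq_0A$. For small $q_0$ and large $C_0$, this is less than $cA\le|a|$ by (3). So again $\xi=\operatorname{sign}(a)$.

Hence, with probability at least $0.99$, we have $\xi=\operatorname{sign}(u\cdot g)$ and $\|\Pi g\|\ge0.9\|g\|$. By Cauchy–Schwarz,
$$\mathbb E_t[\xi\,u\cdot g]\ge\mathbb E_t|u\cdot g|-2\sqrt{0.01}\,\|g\|\ge\left(0.99\cdot0.9\sqrt{2/\pi}-0.2\right)\|g\|\ge\tfrac12\|g\|.\qquad∎$$

**Theorem 1.** *In the model of Section 2.1 and under the assumptions of Section 4.1, for all $B,m\ge1$, $0<f\le f_0$, $d$ and $\beta$, there is a protocol with*
$$\mathbb E[L(\hat w)]-L(w^*)\le C\,\frac{G^2}{\alpha}\,\varepsilon(f,B,m)^2 .$$
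*It queries $(\beta/\alpha)\operatorname{poly}(B+m,1/f)$ workers, independently of $d$. Its number of arithmetic operations is polynomial in this quantity and $d$.*

*Proof.* Suppose first that $B\le m$, and run Algorithm 1. Let $e_t=L(w_t)-L(w^*)$. By convexity and smoothness,
$$e_{t+1}-e_t=-\eta\,\xi\,u\cdot g+\zeta,\qquad0\le\zeta\le\tfrac12\beta\eta^2\|u\|^2 .$$
We have $\mathbb E\|u\|^2\le N$, $\mathbb E\|u\|^4\le3N^2$ and $\beta\eta N=\varepsilon$. Also $2e_t\le\|g\|^2\le2\beta e_t$. Proposition 2 then gives
$$\mathbb E_t[e_{t+1}-e_t]\le-\eta\sqrt{e_t/2}+C\eta\varepsilon,\qquad \mathbb E_t(e_{t+1}-e_t)^2\le4\eta\varepsilon e_t+2\eta\varepsilon^3 .$$
By Young's inequality,
$$\mathbb E_te_{t+1}^2\le e_t^2-\sqrt2\,\eta e_t^{3/2}+C\eta\varepsilon e_t+2\eta\varepsilon^3\le e_t^2-\eta e_t^{3/2}+C\eta\varepsilon^3 .$$
Summing over $t$ and using $e_1\le1$,
$$\frac1T\sum_{t=1}^T\mathbb Ee_t^{3/2}\le\frac1{\eta T}+C\varepsilon^3\le C\varepsilon^3.$$
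Jensen's inequality and the convexity of $L$ give the error bound. Each epoch queries $O(N(b+\log(1/f)))$ workers, and $T=\lceil\beta N/\varepsilon^4\rceil$.

If $B>m$, run the algorithm with $m$ replaced by $B$. In place of each voter, ask a proposer for a size-$B$ gradient at $w'$. Count it toward $\hat v$ if its inner product with $u$ is positive. Lemma 2 then holds with no mismatches, and $\varepsilon(f,B,B)\le3\varepsilon(f,B,m)$. ∎

**Additional observations regarding Theorem 1.**

(i) The last paragraph of the proof uses no voters. So proposals alone attain $O(G^2f^2/(\alpha B))$, for every $B$.

(ii) Votes alone attain $O(\frac{G^2}{\alpha}(f^2/m+1/m^2))$. Take $\Pi=I$, increase $N$ to at least $d$, put $\varepsilon=f/\sqrt m+1/m$, and always use the majority rule. Only Lemmas 1–3 are needed.

(iii) If $B\le\sqrt m$, $B$ divides $m$ and $f\ge m^{-3}/100$, then every mini-batch has size exactly $B$, as in [1].

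## 5 The Lower Bound

We again take $G=\alpha=1$. All instances are one-dimensional, with $w_1=0$.

### 5.1 Indistinguishable Instances

The following lemma is the usual two-point argument for contamination [2, 4, 5].

**Lemma 6.** *Consider two instances with minimizers $w^+$ and $w^-$. Suppose that, for every query, their honest answer distributions are within total variation distance $f$. Then every protocol has expected excess loss at least $(w^+-w^-)^2/8$ on one of them, against some adversary.*

*Proof.* Let $P^\pm$ be the answer distributions for a query. The measure $(1-f)\max\{P^+,P^-\}$ has mass at most $(1-f)(1+f)\le1$. It is therefore dominated by a probability measure $\bar P$.

In instance $\pm$, let the Byzantine workers answer according to $(\bar P-(1-f)P^\pm)/f$. Every answer then has law $\bar P$ in both instances, so $\hat w$ has the same law in both. By strong convexity, the average of the two excess losses is at least $\frac14\mathbb E[(\hat w-w^+)^2+(\hat w-w^-)^2]\ge(w^+-w^-)^2/8$. ∎

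### 5.2 Hiding the Minimizer from the Voters

A sample will be a pair $(\omega,x)$, consisting of a weight $\omega\in\{0,1,2\}$ and an opinion $x\in[-1,1]$. Fix $0<p\le1/(4m)$. With probability $1-p$ the sample is $(0,0)$. Otherwise it is drawn from a distribution $\nu$ on $\{1,2\}\times[-1,1]$.

In a holdout set of size $m$, let $K\sim\operatorname{Bin}(m,p)$ be the number of samples with positive weight. When $K\ge1$, let
$$\rho=\frac{\sum_i\omega_ix_i}{\sum_i\omega_i}.$$
We will arrange that a voter's ranking depends only on $\rho$, while the minimizer depends on $\mathbb E_\nu[\omega x]$.

A voter with a single weighted sample reveals nothing about its weight. A voter with several does reveal something. We cancel this leak exactly, by adding single samples that imitate the mirror images of such voters.

**Lemma 7.** *There is a distribution $\nu$ such that $\mathbb E_\nu[\omega x]\ge1/4$ and the law of $\rho$ given $K\ge1$ is symmetric about zero.*

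*Proof.* Let $\nu_0$ be uniform on $\{(2,1),(1,-1)\}$. If $m=1$, take $\nu=\nu_0$. Otherwise put
$$\pi_1=\Pr(K=1),\qquad\pi_2=\Pr(K\ge2),\qquad\theta=\pi_2/\pi_1.$$
We have $\pi_1\ge\frac34mp$ and
$$2\pi_2\le\mathbb E[K\mathbf 1\{K\ge2\}]\le\mathbb E[K(K-1)]\le(mp)^2.$$
Hence $\theta\le1/6$ and $\theta\,\mathbb E[K\mid K\ge2]\le1/3$.

Let $\Gamma(\nu)$ be the law of $(1,-\rho)$ given $K\ge2$, when the weighted samples are drawn from $\nu$. Coupling the samples one at a time shows that $\Gamma$ is Lipschitz in total variation, with constant $\mathbb E[K\mid K\ge2]$. The map
$$\nu\mapsto(1-\theta)\nu_0+\theta\,\Gamma(\nu)$$
is therefore a contraction on the complete metric space of probability measures. Let $\nu$ be its fixed point. Then $\mathbb E_\nu[\omega x]\ge(1-\theta)/2-\theta\ge1/4$.

When $K=1$, $\rho$ is the opinion of the single weighted sample. Since $\pi_1\theta=\pi_2$, the law of $\rho$ restricted to $\{K\ge1\}$ is
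$$\pi_1(1-\theta)\operatorname{Unif}\{\pm1\}+\pi_2\operatorname{Law}(-\rho\mid K\ge2)+\pi_2\operatorname{Law}(\rho\mid K\ge2),$$
which is symmetric. ∎

**Proposition 3.** *For $0<p\le1/(4m)$ and $\beta\ge6/p$, there are two instances satisfying Section 4.1 with the following properties.*

1. *Their minimizers are at distance at least $p/768$.*
2. *For every list of models, an honest voter's ranking has the same distribution in both.*
3. *Their honest proposal distributions are within total variation distance $Bp$.*

*Proof.* For $x\in[-1,1]$, define
$$\Psi_x(y)=\begin{cases}\dfrac{y^2}2-\dfrac{x}{16}\,y(1-y^2)^2,&|y|\le1,\\[1ex] |y|-\dfrac12,&|y|>1.\end{cases}$$
This function is continuously differentiable, and $\frac12\le\Psi_x''\le\frac32$ on $(-1,1)$. It is therefore convex, with $|\Psi_x'|\le1$ everywhere and $\Psi_x\le\frac12$ on $[-1,1]$.

With $\gamma=p/8$, set
$$L((\omega,x);w)=\frac12(|w|-\gamma)_+^2+\frac{2\omega\gamma^2}{p}\,\Psi_x(w/\gamma).$$
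The first instance uses the distribution $\nu$ of Lemma 7. The second uses its image under $x\mapsto-x$.

*The assumptions.* The second derivative of each loss is $1$ for $|w|>\gamma$, and lies in $[\omega/p,3\omega/p]$ for $|w|<\gamma$. So each loss is convex and $6/p$-smooth. Since $p\le\mathbb E\omega\le2p$, we have $1\le L''\le6$ almost everywhere.

Only the second term of the loss depends on the sample. Its derivative is at most $4\gamma/p=1/2$ in absolute value, so the gradient noise is at most $1$. Finally, $|L'(0)|\le1/2$ gives $L(0)-L(w^*)\le1$.

*The minimizers.* In the first instance,
$$L'(0)=-\frac{\gamma}{8}\,\mathbb E_\nu[\omega x]\le-\frac p{256}.$$
Since $L''\le6$, its minimizer is at least $p/1536$. The second instance is the mirror image of the first, which proves property 1.

*The votes.* If $K=0$, the holdout loss is the same function in both instances. Suppose that $K\ge1$, and put $y=w/\gamma$. Note that $\Psi_x$ is affine in $x$, and that $(|y|-1)_+=(\Psi_\rho(y)-\frac12)_+$. The holdout loss is therefore
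$$\frac{\gamma^2}2\left(\Psi_\rho(y)-\tfrac12\right)_+^2+\frac{2\gamma^2\sum_i\omega_i}{pm}\,\Psi_\rho(y).$$
This is a strictly increasing function of $\Psi_\rho(y)$. So the ranking of any list, including its ties, depends only on $\rho$. By Lemma 7, $\rho$ has the same law in the two instances, which proves property 2.

*The proposals.* Couple the instances by reflecting $x$. The two mini-batches agree unless they contain a sample of positive weight, which has probability at most $Bp$. ∎

### 5.3 The Minimax Floor

**Theorem 2.** *Consider the model of Section 2.1 with $B,m\ge1$, $0<f<1/2$ and $\beta/\alpha\ge6\max\{4m,B/f\}$. For every protocol, there are a one-dimensional instance satisfying Section 4.1 and an adversary such that*
$$\mathbb E[L(\hat w)]-L(w^*)\ge c\,\frac{G^2}{\alpha}\,\varepsilon(f,B,m)^2,$$
*where $c>0$ is absolute. Together with Theorem 1, this shows that the error floor is $\Theta(G^2\varepsilon^2/\alpha)$ for $f\le f_0$.*

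*Proof.* Apply Proposition 3 with $p=\min\{1/(4m),f/B\}$. Lemma 6 gives a lower bound of $c\min\{1/m,f/B\}^2$.

For the other term, let $M=\max\{B,m\}$ and $\gamma=f/(3\sqrt M)$. Take $L(x;w)=\frac12(w-x)^2$, where $x\in\{\pm\frac12\}$ has mean $\gamma$ in one instance and $-\gamma$ in the other. The Kullback–Leibler divergence per sample is at most $16\gamma^2$.

Every answer depends on at most $M$ samples. By Pinsker's inequality, the answer distributions are within total variation distance $\gamma\sqrt{8M}\le f$. Lemma 6 gives a lower bound of $f^2/(18M)$. The larger of the two bounds is at least $c\varepsilon^2$. ∎

**Additional observations regarding Theorem 2.**

(i) The bound holds even if proposers reveal their entire mini-batches. In both constructions, every loss is also $G$-Lipschitz on $[-G/(2\alpha),G/(2\alpha)]$, which contains the minimizers. So the Lipschitz assumption of [1], imposed on this interval, does not avoid the bound.

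(ii) For protocols that use only votes, take $p=1/(4m)$ and $M=m$. The $1/m^2$ term then holds with no Byzantine workers at all. For protocols that use only proposals, take $M=B$ in the second construction. These bounds match the observations after Theorem 1 and complete the table in Section 1.

## 6 Concluding remarks

Equation (1) gives the best accuracy obtainable from proposers and holdout voters, up to constants and in the worst case over conditioning. When Byzantine workers are common, a plain majority on well-chosen comparisons attains it. When they are rare, the limiting factor is the loss of information in a ranking. Proposals recover that information once their batch size reaches the square root of the holdout size.

Several questions remain open:

- **Conditioning.** The second term of the lower bound uses ill-conditioned individual losses. We do not determine the floor when $\beta/\alpha$ is bounded.
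- **Richer queries.** The lower bound uses a fixed holdout size and fresh workers. It does not cover servers that vary the holdout size or return to a known worker.
- **Speed.** Our protocol replaces the Union-Consensus rule of [1] and queries a large polynomial number of workers. We do not match the $\log T/T$ transient stated there, and the optimal number of workers is unknown.
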